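\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Learning from Fewer Locally-Private Records than Features:\\ Minimax Risk and the Price of Distributional Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study linear models that are trained on $n$ records, whose $d$ features were released through the Gaussian mechanism with noise level $\sigma\geq1$, and are then used on clean data. The Wasserstein robustness of such a model is governed by its Lipschitz constant $L$. For linear regression, we find the minimax excess risk, up to universal constants, as a function of $n$, $d$, $\sigma$, and $L$. The familiar rate $\sigma^2\sqrt{d/n}$ is optimal for bounded $L$, but not in general. A fixed small excess risk $\alpha$ takes $\sigma^4d\min\{L^2,d\}^{-\Theta(\alpha^{1/3})}$ records. Thus polynomially fewer records than features suffice, with no sparsity or rank assumption, but only for models with a polynomially large Lipschitz constant. In this regime, we also find the exact limit of the risk under a spectral bound. It is a staircase with jumps at $n=d\min\{L^2,d\}^{-1/k}$, and each jump is worth one iteration of an optimal gradient method on the clean distribution. The optimal estimator runs in polynomial time, and the lower bounds hold for Gaussian data. Sublinear sample sizes also suffice for every convex Lipschitz loss, including the logistic loss.
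\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{A}{dding} independent noise to every record is the simplest way to share a dataset under local differential privacy~\cite{dwork,duchi}. It needs no trusted aggregator and no coordination between data owners. The burden moves to the analyst, who sees only noisy records and needs a model that works on clean ones.

Farokhi~\cite{farokhi} posed this task as distributionally-robust optimization over a Wasserstein ball around the noisy data. This yields an out-of-sample guarantee, a Lipschitz regularizer for general models, and a specialized regularizer for linear regression with Gaussian data. Other ambiguity sets for noisy data appear in~\cite{vanparys,farokhiTV,hsieh}. The radius in~\cite{farokhi} is at least the size of the noise, however many records are available. This leaves two questions. What is the best clean risk that \emph{any} training method can reach from the released data? And how much of it is lost by keeping the Lipschitz constant small?

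For $n$ records with $d$ features, the standard guarantees for least squares from noisy or locally-private data scale as $\sqrt{d/n}$~\cite{cesa,smith}. Those for convex generalized linear losses also require $n$ to be at least linear in $d$~\cite{zheng,wang}; see~\cite{dagan} for lower bounds in terms of the accuracy. Smaller samples are known to suffice under sparsity~\cite{loh} or a strong low-rank structure~\cite{agarwal}, or if the mechanism is redesigned around a shared random projection~\cite{zheng}. The recent analysis~\cite{measurement} of prediction under measurement error takes $n$ proportional to $d$ and tests on noisy features.

In this paper, we answer both questions for linear regression. Let $\sigma$ be the noise level, let $L\in[1,\infty]$ be the allowed Lipschitz constant, and set
\begin{align}\label{eq:lambda}
\lambda:=\sigma^2\sqrt{d/n},\qquad H:=\log\big(e+\min\{L^2,\,d,\,\lambda d\}\big).
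\end{align}
Theorem~\ref{thm:rate} shows that the minimax excess risk is, up to universal constants,
\begin{align*}
\min\bigg\{1,\ \frac{\lambda}{H^2},\ \bigg(\frac{\log(e+\lambda H)}{H}\bigg)^3\bigg\}.
\end{align*}
For bounded $L$, this is the usual rate $\min\{1,\lambda\}$. For large $L$, it is small even when $n$ is polynomially smaller than $d$. Theorem~\ref{thm:stairs} gives the exact limit in that regime. For example, let $L=\infty$ and let the second-moment matrix of the features have norm at most a small constant $a$. The risk then tends to $a/9$ for $1\ll n\ll d^{1/2}$, to $a/25$ for $d^{1/2}\ll n\ll d^{2/3}$, to $a/49$ for $d^{2/3}\ll n\ll d^{3/4}$, and so on. For bounded $L$, it stays at the trivial value $a$ throughout. Theorems~\ref{thm:convex} and~\ref{thm:absolute} show that this trade-off is not special to the quadratic loss. To our knowledge, neither the sublinear sample complexity under this mechanism nor its dependence on $L$ was known.

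The closest technical precedent is by Kong and Valiant~\cite{kong}. They combine Chebyshev polynomials with unbiased products of sample matrices to estimate the \emph{value} of the optimal risk from a sublinear number of clean samples, in a regime where no good model can be learned. We use the same combination to construct the model itself. Matching the lower bound requires a variance estimate that grows as $C^k$ in the degree $k$, rather than as $k^{O(k)}$. The extremal problem for gradient methods that we use is classical~\cite{nemirovski}, and Schmidt et al.~\cite{schmidt} showed that robustness can require more data in a Gaussian classification model. Our sharp lower bound rests on a three-term recursion for the posterior mean of a hidden subspace.

\section{Overview of Wasserstein Robustness and Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

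Let $\mathfrak{W}_1$ be the Wasserstein distance for the cost that charges $\|x-x'\|$ for moving the features and forbids changing the label. For a distribution $\mathbb{P}$ on $\R^d\times\R$, the distributionally-robust risk of the model $x\mapsto\theta^\top x$ is
\begin{align*}
J_\rho(\theta):=\sup_{\mathbb{G}:\,\mathfrak{W}_1(\mathbb{G},\mathbb{P})\leq\rho}\E^{\mathbb{G}}\ell(\theta^\top x,y).
\end{align*}
If $\ell$ is $1$-Lipschitz in its first argument, then
\begin{align}\label{eq:dro}
J_\rho(\theta)\leq J_0(\theta)+\rho\|\theta\|.
\end{align}
Equality holds for $\ell(u,y)=|u-y|$, as is seen by moving each $x$ a distance $\rho$ along $\pm\theta$. Robustness at radius $\rho$ therefore corresponds to a Lipschitz constant $\|\theta\|$ of order at most $1/\rho$.

We use one fact about random matrices. If $\Gamma\in\R^{n_1\times n_2}$ has independent standard normal entries and $n_1\geq n_2$, its singular values lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$~\cite[Corollary~5.35]{vershynin}. Integrating the tail gives, for all $n_1,n_2$,
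\begin{align}\label{eq:gauss}
(\E\|\Gamma\|^4)^{1/4}\lesssim\sqrt{n_1}+\sqrt{n_2},\qquad
(\E\|\Gamma^\top\Gamma-n_1I\|^2)^{1/2}\lesssim\sqrt{n_1n_2}+n_2.
\end{align}

\section{Distributionally-Robust Learning with Few Private Records}\label{sec:general}
\subsection{Local Differential Privacy}
The records $(x_i,y_i)_{i=1}^n$ are independent samples from $\mathbb{P}$. As in~\cite{farokhi}, the analyst receives
\begin{align}\label{eq:mechanism}
(\tilde x_i,y_i),\qquad \tilde x_i:=x_i+w_i,\qquad w_i\sim\mathcal{N}(0,\sigma^2I),
\end{align}
where the noises are independent and $\sigma\geq1$ is known. If $\|x_i\|\leq1$ and $\epsilon,\delta\in(0,1)$, the choice $\sigma=2\sqrt{2\log(1.25/\delta)}/\epsilon$ makes the features $(\epsilon,\delta)$-locally differentially private~\cite[Theorem~A.1]{dwork}. An \emph{estimator} is any possibly randomized function $\hat\theta\in\R^d$ of the released data.

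The mechanism~\eqref{eq:mechanism} does not protect the labels. All our lower bounds remain valid if the labels are perturbed too. The upper bounds of Section~\ref{sec:regression} hold without change if $\mathcal{N}(0,\sigma^2)$ noise is added to them.

\begin{assumption}\label{as:bounded}
In this section, $\|x\|\leq1$ and $|y|\leq1$ almost surely. The loss $\ell$ is continuous, and it is convex and $1$-Lipschitz in its first argument.
\end{assumption}

This covers the logistic, hinge, and absolute losses. The benchmark is $J^*:=\min_{\|\theta\|\leq1}J_0(\theta)$.

\subsection{Convex Losses}
An unbiased estimate with covariance at most $vI$ has prediction error at most $\sqrt v$, although its distance from the target may be $\sqrt{dv}$. We exploit this by estimating the iterates of gradient descent without bias and never projecting them onto a ball.

\begin{theorem}\label{thm:convex}
For every $\alpha\in(0,1)$, there are an integer $\nu=\nu(\alpha)\geq1$ and a constant $C=C(\alpha,\sigma)$ with the following property. For every loss in Assumption~\ref{as:bounded} and all $C\leq n\leq d$, there is an estimator such that, for all $\mathbb{P}$ in Assumption~\ref{as:bounded} and all $\rho\geq0$,
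\begin{align*}
\E J_\rho(\hat\theta)\leq J^*+\alpha+C\big(\rho+d^{-1/2}\big)(d/n)^{\nu/2}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
In this proof, constants may depend on $\alpha$ and $\sigma$. Average $\ell(\cdot,y)$ over windows of half-width $\alpha/8$. This preserves convexity and changes the loss by at most $\alpha/8$. The derivative $g(u,y)$ of the averaged loss is bounded by one and is $(8/\alpha)$-Lipschitz in $u$. Let $T:=\lceil16/\alpha^2\rceil$. A Bernstein polynomial $q(u,y)=\sum_{l=0}^Dq_l(y)u^l$ of $g(\cdot,y)$ satisfies $|q|\leq1$ and $|q-g|\leq1/T$ for $|u|\leq\sqrt T$, where $D\geq1$ and the bounds on $|q_l|$ depend only on $\alpha$. Define
\begin{align*}
\theta_0:=0,\qquad\theta_{j+1}:=\theta_j-T^{-1/2}G_j,\qquad G_j:=\E^{\mathbb{P}}\{q(\theta_j^\top x,y)x\}.
\end{align*}
By induction, $\|G_j\|\leq1$ and $\|\theta_j\|\leq j/\sqrt T$ for $j\leq T$. For $\|\theta\|\leq1$, telescoping $\|\theta_j-\theta\|^2$ gives $\sum_{j<T}G_j^\top(\theta_j-\theta)\leq\sqrt T$. Each $G_j$ is within $1/T$ of the gradient of the averaged risk. By convexity, $\bar\theta:=T^{-1}\sum_{j<T}\theta_j$ satisfies $J_0(\bar\theta)\leq J^*+3/\sqrt T+\alpha/4\leq J^*+\alpha$.

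Let $\nu_0:=0$ and $\nu_{j+1}:=D\nu_j+1$. We claim that $m$ released records, with $C_j\leq m\leq d$, yield an unbiased estimate of $\theta_j$ with covariance at most $C_j(d/m)^{\nu_j}I/d$. This is trivial for $j=0$. For the inductive step, form $D+2$ batches of size $\lfloor m/(D+2)\rfloor$. The first $D+1$ batches give independent unbiased estimates $\vartheta_0,\dots,\vartheta_D$ of $\theta_j$. Each has covariance at most $vI$, where $v:=C(d/m)^{\nu_j}/d$, and hence $\E\|\vartheta_s\|^2\leq C(d/m)^{\nu_j}$.

On the last batch $\mathcal{B}$, we use the complex-noise device of~\cite{stefanski}. Put $\check x_i:=\tilde x_i+\sqrt{-1}\,w_i'$ with fresh $w_i'\sim\mathcal{N}(0,\sigma^2I)$. The coordinates of $\check x_i-x_i$ are independent and rotation invariant in the complex plane, so $\E\{f(\check x_i)\mid x_i,y_i\}=f(x_i)$ for every polynomial $f$. Therefore
\begin{align*}
\vartheta_0-\frac{T^{-1/2}}{|\mathcal{B}|}\sum_{i\in\mathcal{B}}\operatorname{Re}\sum_{l=0}^Dq_l(y_i)\,\check x_i\prod_{s=1}^l\vartheta_s^\top\check x_i
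\end{align*}
is unbiased for $\theta_{j+1}$. Consider the component of the batch average along a unit vector $z$. Given the $\vartheta_s$, H\"older's inequality bounds its variance by $(C/m)\prod_{s=1}^D(1+\|\vartheta_s\|^2)$. The expectation of this bound is at most $C(d/m)^{D\nu_j+1}/d$. The conditional mean of the component is $\sum_l\E^{\mathbb{P}}\{q_l(y)z^\top x\prod_{s=1}^l\vartheta_s^\top x\}$. By Jensen's inequality and independence, the variance of this mean is at most
\begin{align*}
C\max_{l\leq D}\sup_{\|x\|\leq1}\Var\Big(\prod_{s=1}^l\vartheta_s^\top x\Big)\leq C\big((T+v)^D-T^D\big)\leq C(d/m)^{D\nu_j}/d.
\end{align*}
This proves the claim.

Averaging over $j<T$ gives an unbiased estimate $\hat\theta$ of $\bar\theta$ with covariance at most $\bar vI$, where $\bar v:=C(d/n)^\nu/d$ and $\nu:=\nu_T$. Hence $\E J_0(\hat\theta)\leq J_0(\bar\theta)+\sqrt{\bar v}$ and $\E\|\hat\theta\|\leq\sqrt T+\sqrt{d\bar v}$. Now apply~\eqref{eq:dro}.
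\end{IEEEproof}

For small $\rho$ and large $d$, a constant multiple of $d(\rho^2+1/d)^{1/\nu}$ records thus suffices for accuracy $2\alpha$. A bound of this form is also necessary.

\begin{theorem}\label{thm:absolute}
Let $\ell(u,y)=|u-y|$, let $1\leq k<d$ be an integer, and let $\rho\in[0,1]$. If $n\leq ck\sigma^4d\,(\rho^2+1/d)^{1/k}$, then, for every estimator, there is a $\mathbb{P}$ in Assumption~\ref{as:bounded} with $\E J_\rho(\hat\theta)\geq J^*+(k+1)^{-3/2}/32$.
\end{theorem}

\begin{IEEEproof}
We use the information-percolation bound~\cite[Corollary~3.7]{abbe}; see also~\cite{polyanskiy}. Place independent uniform signs $X_v$ on the vertices of a finite graph. On each edge, observe $Y_{uv}=\sqrt\gamma X_uX_v+Z_{uv}$ with independent standard normal $Z_{uv}$. The bound states that $\E(\E\{X_v\mid X_{\mathcal{S}},Y\})^2$ is at most the probability that $v$ is connected to the set $\mathcal{S}$ when edges are kept independently with probability $\E\tanh^2(\gamma+\sqrt\gamma Z_{uv})\leq\gamma+\gamma^2$.

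Let $K:=k+1$, $m:=\lfloor d/K\rfloor$, $a:=1/(16K)$, and $\kappa:=a/(64K^2d)$. Fix disjoint blocks $B_1,\dots,B_K$ of $m$ coordinates. Let $q_j\in\R^d$ be supported on $B_j$, with independent uniform entries $\pm m^{-1/2}$. Given these vectors, let $\mathbb{P}$ be the law of
\begin{align*}
x=\sqrt a\sum_{j=1}^K(g_{j-1}-g_j)q_j+\sqrt\kappa\,g',\qquad y=\sqrt{a/K}\,g_0,
\end{align*}
where $g_K=0$, and $g_0,\dots,g_{K-1}$ and the entries of $g'\in\R^d$ are independent uniform signs. Assumption~\ref{as:bounded} holds. With $u_0:=K^{-1/2}$ and $u_j:=q_j^\top\theta$,
\begin{align*}
y-\theta^\top x=\sqrt a\sum_{j=0}^{K-1}(u_j-u_{j+1})g_j-\sqrt\kappa\,\theta^\top g'.
\end{align*}
The unit vector $K^{-1/2}\sum_jq_j$ has mean squared error $\kappa$, so $J^*\leq\sqrt\kappa\leq\sqrt a/(8K)$. For any $\theta$, the mean squared error is at least $(a/K)(u_0-u_K)^2+\kappa\|\theta\|^2$. Khintchine's inequality with constant $1/\sqrt2$~\cite{szarek} and equality in~\eqref{eq:dro} give
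\begin{align}\label{eq:abs}
2J_\rho(\theta)\geq\sqrt a/K-\sqrt{a/K}\,q_K^\top\theta+(\sqrt\kappa+2\rho)\|\theta\|.
\end{align}

Consider the graph whose vertices are the coordinates in the blocks, carrying their signs, and the pairs $(i,j)$ with $0\leq j<K$, carrying the sign $g_j$ of record $i$. Join each coordinate of $B_j$ to every $(i,j-1)$ and, if $j<K$, to every $(i,j)$. Take $\gamma:=2a/(m\sigma^2)\leq1$ and $\mathcal{S}:=B_1\cup\{(i,0):i\leq n\}$. The released data can be simulated from $(X_{\mathcal{S}},Y)$. Indeed, the labels are functions of $X_{\mathcal{S}}$, and each released feature is $\sigma/\sqrt2$ times a signed sum of at most two edge observations, plus independent noise.

A path from $B_K$ that stops on reaching $\mathcal{S}$ has length $2l$ with $l\geq k$, and at most $(4nm)^l$ such paths start at a given vertex. Also, $4nm(2\gamma)^2\leq n/(K\sigma^4d)\leq c(\rho^2+1/d)^{1/k}$. For small $c$, the posterior mean $\bar q$ of $q_K$ therefore satisfies
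\begin{align*}
\E\|\bar q\|^2\leq\sum_{l\geq k}\big(c(\rho^2+1/d)^{1/k}\big)^l\leq\frac{\rho^2+1/d}{128K}.
\end{align*}
By Markov's inequality, $\sqrt{a/K}\|\bar q\|\leq\sqrt\kappa+2\rho$ with probability at least $1/2$. On this event,~\eqref{eq:abs} shows that the posterior mean of $J_\rho(\hat\theta)$ is at least $\sqrt a/(2K)$. Since $J_\rho\geq0$, its overall mean is at least $\sqrt a/(4K)$. Subtracting the bound on $J^*$ leaves $\sqrt a/(8K)=K^{-3/2}/32$.
\end{IEEEproof}

\section{Optimal Linear Regression with Private Data}\label{sec:regression}
For the quadratic loss, the trade-off can be determined completely. Let $R(\theta):=\E^{\mathbb{P}}(\theta^\top x-y)^2$, $\Sigma:=\E^{\mathbb{P}}xx^\top$, and $b:=\E^{\mathbb{P}}xy$. We replace Assumption~\ref{as:bounded} with a condition that admits both bounded and Gaussian data. Let $\mathcal{P}_a$ be the set of distributions with
\begin{align*}
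\E\|x\|^4\leq1,\qquad\E y^4\leq1,\qquad\|\Sigma\|\leq a,\qquad b=\Sigma\theta^*\ \text{ for some }\|\theta^*\|\leq1.
\end{align*}
Then $\tr\Sigma\leq1$, so the spectral bound is vacuous for $a=1$. The excess risk is $\Ex(\theta):=R(\theta)-\min R=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$. For $L\in[1,\infty]$, define the minimax risk
\begin{align*}
M_a:=\inf_{\hat\theta:\,\|\hat\theta\|\leq L}\ \sup_{\mathbb{P}\in\mathcal{P}_a}\E\,\Ex(\hat\theta).
\end{align*}
For a batch of released records, $\widehat\Sigma$ and $\hat b$ denote the averages of $\tilde x\tilde x^\top-\sigma^2I$ and $\tilde xy$. They are unbiased for $\Sigma$ and $b$. If the batch has size of order $n$, then, for unit vectors $u,v$ and with $\lambda$ as in~\eqref{eq:lambda},
\begin{align}\label{eq:var}
\Var(u^\top\widehat\Sigma v)+\Var(u^\top\hat b)\lesssim\sigma^4/n=\lambda^2/d.
\end{align}

\subsection{Polynomial Estimators}
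For a polynomial $P(t)=\sum_jp_jt^j$, let $P^\sharp(t):=\sum_j|p_j|t^j$. Define the polynomial $P_k$ of degree $k$ by
\begin{align*}
P_k(\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.
\end{align*}
The next proposition is classical in substance~\cite{nemirovski}.

\begin{proposition}\label{prop:cheb}
For $k\geq0$, the following statements hold:
\begin{enumerate}
\item $P_k(0)=1$. On $[0,1]$, $|P_k(t)|\leq1$ and $tP_k(t)^2\leq(2k+1)^{-2}$. For $t\geq0$, $P_k^\sharp(t)\leq4^k(1+t)^k$.
\item Let $a>0$ and $h:=a/(2k+1)^2$. There are a matrix $0\prec\Omega\preceq aI$ of size $k+1$, a unit vector $\beta$, and a vector $r$ such that $r^\top\Omega^j\beta=0$ for $1\leq j\leq k$ and $r^\top\beta=r^\top\Omega^{-1}r=h$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The first part follows from the definition, since $P_k$ has $k$ roots in $(0,1)$ and a leading coefficient of modulus $4^k/(2k+1)$. For the second part, let $t_i:=\sin^2\frac{(2i+1)\pi}{4k+2}$ for $0\leq i\leq k$. Let $z_i$ be the Lagrange weights for which $P(0)=\sum_iz_iP(t_i)$ whenever $\deg P\leq k$. The sign of $z_i$ is $(-1)^i$, and $P_k(t_i)=(-1)^i/((2k+1)\sqrt{t_i})$. Thus the numbers $\beta_i^2:=|z_i|/((2k+1)\sqrt{t_i})$ sum to one. Put $\Omega:=a\operatorname{diag}(t_i)$ and $r_i:=hz_i/\beta_i$. Then $r^\top\Omega^j\beta=ha^j\sum_iz_it_i^j$, which is $h$ for $j=0$ and zero for $1\leq j\leq k$. Finally, $r^\top\Omega^{-1}r=(h^2/a)(2k+1)\sum_i|z_i|/\sqrt{t_i}=h$.
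\end{IEEEproof}

The next proposition evaluates a polynomial in $\Sigma$ without bias. We allow a general noise covariance so that the data can be preconditioned.

\begin{proposition}\label{prop:ustat}
Let $1\leq k\leq\sqrt d$. Take $k$ groups of $m$ independent copies of $\tilde x=x+w$, where $\E\|x\|^4\leq1$, $\E xx^\top=\Sigma$, and $w\sim\mathcal{N}(0,N)$ is independent of $x$ with $N\preceq\sigma^2I$. Let $\widehat A_g$ be the average of $A:=\tilde x\tilde x^\top-N$ over group $g$. Let $U_j$ be the average of $\widehat A_{g_1}\cdots\widehat A_{g_j}$ over all sequences of distinct groups, with $U_0:=I$. Suppose that $\mu\geq\max\{\|\Sigma\|,\sigma^2\sqrt{d/(km)}\}$, and that $\hat c$ is independent of the groups, with $\E\hat c=\Sigma u$ and $\Cov(\hat c)\preceq\mu^2I/d$. If $\deg P\leq k$ and $P(0)=1$, then $\vartheta:=-\sum_{j\geq1}p_jU_{j-1}\hat c$ satisfies
\begin{align*}
\E\vartheta=u-P(\Sigma)u,\qquad\Cov(\vartheta)\preceq(1+\|u\|^2)\,P^\sharp(C\mu)^2\,I/d.
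\end{align*}
\end{proposition}

\begin{IEEEproof}
Independence gives $\E U_j=\Sigma^j$, and hence the mean. The main step is to show that, for unit vectors $z,v$,
\begin{align}\label{eq:Uvar}
\Var(z^\top U_jv)\leq(C\mu)^{2j}/d.
\end{align}
The matrix $U_j$ is the average of $A_{i_1}\cdots A_{i_j}$ over tuples of records from distinct groups. So $\E(z^\top U_jv)^2$ is an average over two independent uniform tuples. Disjoint tuples contribute at most $(z^\top\Sigma^jv)^2$ in total. An overlap in $l\geq1$ records is specified by $l$ positions in each tuple and a permutation $\pi$ of $\{1,\dots,l\}$: the $s$th shared position of the first tuple holds the same record as the $\pi(s)$th shared position of the second. Each such pattern has probability at most $(k(k-1)\cdots(k-l+1)m^l)^{-1}\leq(e/(km))^l$.

Fix a pattern. Each unshared factor averages to $\Sigma$. For a shared factor, with $\widetilde\Sigma:=\Sigma+N$,
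\begin{align*}
\E A_{pq}A_{p'q'}=\E x_px_qx_{p'}x_{q'}+\widetilde\Sigma_{pp'}\widetilde\Sigma_{qq'}+\widetilde\Sigma_{pq'}\widetilde\Sigma_{qp'}-\Sigma_{pp'}\Sigma_{qq'}-\Sigma_{pq'}\Sigma_{qp'}.
\end{align*}
Expanding gives $5^l$ terms. The shared positions cut each of the two products into $l+1$ segments, which are powers of $\Sigma$, and $l-1$ of these segments are interior. In each term, a shared record acts in one of two ways. Either it caps its four adjacent segment ends with its vector $x$, or it joins the two ends in the first product to the two ends in the second by matrices of norm at most $2\sigma^2$. The term is thus the expectation of a product of open chains, which are bilinear forms, and closed loops, which are traces. Since $\E\|x\|^4\leq1$, its modulus is at most
\begin{align*}
\|\Sigma\|^{2(j-l)}(4\sigma^4)^l\,d^{\,\#\text{loops}}.
\end{align*}
A loop alternates between interior segments of the two products. It can use exactly one segment of the first product only if that segment lies between shared positions $s$ and $s+1$ with $|\pi(s+1)-\pi(s)|=1$. Let $f(\pi)$ count the indices $s<l$ for which this equality fails. Then there are at most $l-1-f(\pi)/2$ loops. Choosing $\pi(1),\pi(2),\dots$ in turn gives $\sum_\pi d^{-f(\pi)/2}\leq l(2+l/\sqrt d)^{l-1}\leq l3^l$. Altogether,
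\begin{align*}
\Var(z^\top U_jv)\leq\frac1d\sum_{l=1}^j\binom jl^2\,l\,\Big(\frac{60e\sigma^4d}{km}\Big)^l\|\Sigma\|^{2(j-l)},
\end{align*}
which proves~\eqref{eq:Uvar}.

Since $\E\|\hat c\|^2\leq\mu^2(1+\|u\|^2)$, conditioning on $\hat c$ gives $\Var(z^\top U_{j-1}\hat c)\leq(1+\|u\|^2)(C\mu)^{2j}/d$. Minkowski's inequality completes the proof.
\end{IEEEproof}

All the vectors $U_j\hat c$ can be computed with $k2^k$ matrix-vector products. As in color coding~\cite{alon}, one computes recursively, for each set of groups, the sum over all its orderings.

\subsection{A Lower Bound for Gaussian Data}
We hide a $K$-dimensional regression problem in $\R^d$ by a random matrix $Q$. The next proposition shows that the information about $Qr$ decays geometrically with the number of Krylov vectors to which $r$ is orthogonal.

\begin{proposition}\label{prop:posterior}
Let $K\leq\min\{n,d\}$, $s\geq\sigma$, and $a\leq1$. Let $0\prec\Omega\preceq aI$ have size $K$ and let $\beta\in\R^K$ be nonzero. Let $Q\in\R^{d\times K}$ have $\mathcal{N}(0,1/d)$ entries, $\Xi\in\R^{n\times K}$ have $\mathcal{N}(0,\Omega)$ rows, and $W\in\R^{n\times d}$ have $\mathcal{N}(0,s^2)$ entries, all independent. Put $Y:=\Xi Q^\top+W$ and $\zeta:=a/\lambda$, and write $\langle\cdot\rangle:=\E\{\cdot\mid Y,\Xi\beta\}$. For each $\eta\in(0,1)$, there is a constant $C_\eta$ such that, if $\zeta\leq1/C_\eta$, the following holds with probability at least $1-\eta$. For all $k\geq0$ and all $r$ orthogonal to $\Omega\beta,\dots,\Omega^k\beta$,
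\begin{align*}
\|\langle Q\rangle r\|\leq C_\eta\Big[(C_\eta\zeta)^k\min\{1,\sqrt{n/d}\}+\zeta\sqrt{K/d}\Big]\|r\|.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Let $X:=\langle Q\rangle$ and $Z:=Y^\top\Xi=Q\Xi^\top\Xi+W^\top\Xi$. We use $a\sqrt{n/d}/s^2\leq\zeta\leq1$ throughout.

\emph{Step 1: a recursion.} Given $(\Xi,Y)$, the log-density of $Q$ is $-d\|Q\|_F^2/2-\|Y-\Xi Q^\top\|_F^2/(2s^2)$ up to a constant. Its gradient has mean zero, so $ds^2X=\langle W^\top\Xi\rangle$. Hence
\begin{align}\label{eq:stein1}
\langle Z\rangle=X(ds^2I+n\Omega)+E_1,\qquad E_1:=\langle Q(\Xi^\top\Xi-n\Omega)\rangle.
\end{align}
Given $(Q,Y,\Xi\beta)$, row $i$ of $\Xi$ is Gaussian on a hyperplane with normal $\beta$. Its log-density there is $-\xi^\top\Omega^{-1}\xi/2-\|Y_i-Q\xi\|^2/(2s^2)$ up to a constant, where $Y_i$ is row $i$ of $Y$. If $r\perp\Omega\beta$, then $\Omega r$ is tangent to the hyperplane, and the derivative along $\Omega r$ has mean zero. This gives $s^2\langle\Xi\rangle r=\langle WQ\rangle\Omega r$. Multiply by $Y^\top$ and substitute $W=Y-\Xi Q^\top$ to get
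\begin{align}\label{eq:stein2}
\langle Z\rangle(s^2I+\Omega)r=Y^\top YX\Omega r-E_2\Omega r,\qquad E_2:=\langle Z(Q^\top Q-I)\rangle.
\end{align}
Let $S:=Y^\top Y-s^2(n+d)I$ and $E_3:=(E_1(s^2I+\Omega)+E_2\Omega)/(ds^4)$. Inserting~\eqref{eq:stein1} into~\eqref{eq:stein2} yields
\begin{align}\label{eq:recursion}
Xr=\frac{1}{ds^4}SX\Omega r-\frac{n}{ds^4}X\Omega^2r-E_3r\qquad\text{for all }r\perp\Omega\beta.
\end{align}

\emph{Step 2: sizes of the terms.} Given $\Xi$, the matrix $W^\top\Xi$ has the law of $s\Gamma(\Xi^\top\Xi)^{1/2}$ with a standard Gaussian $\Gamma\in\R^{d\times K}$. By~\eqref{eq:gauss}, $\E\|W^\top\Xi\|^2\lesssim s^2nda$. From $X=\langle Q\rangle=\langle W^\top\Xi\rangle/(ds^2)$, we get
\begin{align*}
\E\|X\|\lesssim\min\{1,\sqrt{n/d}\}.
\end{align*}
By~\eqref{eq:gauss} and the Cauchy--Schwarz inequality, $\E\|E_1\|\lesssim a\sqrt{nK}$ and $\E\|E_2\|\lesssim(na+s\sqrt{nda})\sqrt{K/d}$. Let $\Pi$ be the orthogonal projection onto the range of $Y^\top$, which commutes with $S$. Since $(I-\Pi)\langle Z\rangle=0$,~\eqref{eq:stein1} gives $\|(I-\Pi)X\|\leq\|E_1\|/(ds^2)$. Consequently,
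\begin{align*}
\E\|E_3\|+\E\|(I-\Pi)X\|\lesssim\zeta\sqrt{K/d}.
\end{align*}
We also have $\E\|\Pi S\|\lesssim s^2\sqrt{nd}$. For $n\leq d$, this follows from~\eqref{eq:gauss} and
\begin{align*}
\|\Pi S\|=\|YY^\top-s^2(n+d)I\|\leq\|WW^\top-ds^2I\|+ns^2+2\|W\|\|\Xi\|\|Q\|+\|\Xi\|^2\|Q\|^2.
\end{align*}
For $n>d$, write $Y=\Gamma(s^2I+Q\Omega Q^\top)^{1/2}$ with a standard Gaussian $\Gamma\in\R^{n\times d}$ independent of $Q$. The bound then follows from $na\leq s^2\sqrt{nd}$ and
\begin{align*}
\|S\|\leq(s^2+\|Q\|^2)\|\Gamma^\top\Gamma-nI\|+na\|Q\|^2+ds^2.
\end{align*}
By Markov's inequality, with probability at least $1-\eta$, all these bounds hold without the expectations, with a constant $D=D(\eta)\geq1$.

\emph{Step 3: iteration.} Let $\mathcal{R}_j:=\{\Omega\beta,\dots,\Omega^j\beta\}^\perp$, with $\mathcal{R}_0=\mathcal{R}_{-1}=\R^K$. Let $m_j$ be the norm of $\Pi X$ restricted to $\mathcal{R}_j$. For $j\geq1$, we have $\Omega\mathcal{R}_j\subseteq\mathcal{R}_{j-1}$ and $\Omega^2\mathcal{R}_j\subseteq\mathcal{R}_{j-2}$. Applying $\Pi$ to~\eqref{eq:recursion} gives
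\begin{align*}
m_j\leq D\zeta m_{j-1}+\zeta^2m_{j-2}+D\zeta\sqrt{K/d}.
\end{align*}
If $D\zeta\leq1/4$, induction gives $m_j\leq(2D\zeta)^j\|X\|+2D\zeta\sqrt{K/d}$ for all $j\geq-1$. Adding the bound on $\|(I-\Pi)X\|$ finishes the proof.
\end{IEEEproof}

We now convert this estimate into a risk bound.

\begin{proposition}\label{prop:lower}
Let $0<\eta\leq1/10$, $k\geq0$, $K:=k+1\leq\min\{n,\sqrt d\}$, $0<a\leq1/(4K)$, and $0<\kappa\leq1/(4d)$. Put $h:=a/(2k+1)^2$ and $\zeta:=a/\lambda$. Suppose that $\zeta\leq1/C_\eta$ and that $d$ is large enough in terms of $\eta$. For every estimator with $\|\hat\theta\|\leq L$, there is a centered Gaussian $\mathbb{P}\in\mathcal{P}_{(1+\eta)a+\kappa}$ with
\begin{align}\label{eq:lower}
\E\,\Ex(\hat\theta)\geq(1-2\eta)\,h\,\Big[1-3\eta-\frac\kappa h-2\min\Big\{(2k+1)\omega L,\ \frac{\omega^2a}{\kappa}\Big\}\Big],
\end{align}
where $\omega:=C_\eta\big[(C_\eta\zeta)^k\min\{1,\sqrt{n/d}\}+\zeta\sqrt{K/d}\big]+1/d$.
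\end{proposition}

\begin{IEEEproof}
Take $(\Omega,\beta,r)$ from Proposition~\ref{prop:cheb}, so that $\|r\|^2\leq ah$. Draw $Q$ as in Proposition~\ref{prop:posterior}, and let $\mathbb{P}_Q$ be the law of
\begin{align*}
x=Q\xi+\sqrt\kappa\,g,\qquad y=\sqrt{1-\eta}\,\beta^\top\xi,
\end{align*}
with independent $\xi\sim\mathcal{N}(0,\Omega)$ and $g\sim\mathcal{N}(0,I_d)$. The released data are equivalent to $(Y,\Xi\beta)$ with $s^2=\sigma^2+\kappa$. With $v:=\sqrt{1-\eta}\,\beta-Q^\top\theta$, the risk is $R(\theta)=v^\top\Omega v+\kappa\|\theta\|^2$.

Consider the event $\mathcal{G}:=\{\|Q^\top Q-I\|\leq\eta\}$. On $\mathcal{G}$, the vector $\sqrt{1-\eta}\,Q(Q^\top Q)^{-1}\beta$ has norm at most one and risk at most $\kappa$. Since $R(\theta)\geq\kappa\|\theta\|^2$, it follows that $\|\theta^*\|\leq1$. Moreover, $\tr\Sigma\leq(2+\eta)/4$, so $\E\|x\|^4\leq3(\tr\Sigma)^2\leq1$, and $\E y^4\leq3a^2\leq1$. Thus $\mathbb{P}_Q\in\mathcal{P}_{(1+\eta)a+\kappa}$ on $\mathcal{G}$. The inequality $v^\top\Omega v\geq2r^\top v-r^\top\Omega^{-1}r$ gives, on $\mathcal{G}$,
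\begin{align*}
\Ex(\theta)\geq(1-2\eta)h-\kappa-2\theta^\top Qr+\kappa\|\theta\|^2.
\end{align*}
The probability of $\mathcal{G}^c$ is exponentially small in $d$. For large $d$, we therefore have $\langle(1+\|Q\|)1_{\mathcal{G}^c}\rangle\leq1/d\leq\eta$ with probability at least $1-\eta$. Together with Proposition~\ref{prop:posterior}, this shows that $\langle1_{\mathcal{G}}\rangle\geq1-\eta$ and $\|\langle1_{\mathcal{G}}Q\rangle r\|\leq\omega\sqrt{ah}$ with probability at least $1-2\eta$. On that event, for any value of the estimator's own randomness,
\begin{align*}
\langle1_{\mathcal{G}}\Ex(\hat\theta)\rangle
&\geq(1-3\eta)h-\kappa-2\omega\sqrt{ah}\,\|\hat\theta\|+\kappa\|\hat\theta\|^2/2\\
&\geq(1-3\eta)h-\kappa-2\min\{\omega\sqrt{ah}\,L,\ \omega^2ah/\kappa\}.
\end{align*}
Off the event, the left side is nonnegative. Since $\sqrt{ah}=(2k+1)h$, averaging shows that~\eqref{eq:lower} holds for some $Q\in\mathcal{G}$.
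\end{IEEEproof}

\subsection{The Minimax Risk}
With $H$ as in~\eqref{eq:lambda}, let $\chi(u):=\log(e+uH)$ and
\begin{align*}
\Psi(u):=\min\big\{1,\ u/H^2,\ (\chi(u)/H)^3\big\}.
\end{align*}

\begin{theorem}\label{thm:rate}
There is a universal $d_0$ such that, for all $d\geq d_0$, $n\geq1$, $\sigma\geq1$, and $L\in[1,\infty]$,
\begin{align*}
M_1\asymp\Psi(\lambda).
\end{align*}
The upper bound is attained in polynomial time. The lower bound holds even if $(x,y)$ is known to be a centered Gaussian vector.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Let $\bar\lambda:=\min\{1,\lambda\}$. Note that $1\leq H\leq\log(e+d)$ and $\Psi(\lambda)\geq\bar\lambda/H^3$. If $\lambda>d^{1/8}$, then $\Psi(\lambda)\asymp1$ and $\hat\theta=0$ suffices. Otherwise $n\geq d^{3/4}$, and we form four batches of size $\lfloor n/4\rfloor$.

The first batch gives a pilot estimate $\theta_0$ and a preconditioner $F$. If $\lambda>1$, put $\theta_0:=0$, $F:=I$, and $\tau:=1$. If $\lambda\leq1$, let $\widehat\Sigma_+$ be the positive part of $\widehat\Sigma$, and let $\theta_0$ minimize $\theta^\top\widehat\Sigma_+\theta-2\hat b^\top\theta$ over the unit ball. Put
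\begin{align*}
F:=(I+\widehat\Sigma_+/\lambda)^{-1/2},\qquad\Delta:=\|\widehat\Sigma-\Sigma\|+\|\hat b-b\|,\qquad\tau:=1+\Delta/\lambda.
\end{align*}
Here $n\geq d$ and $\E\Delta^2\lesssim\lambda^2$. To see this, apply~\eqref{eq:gauss} to the $ww^\top$ part of $\widehat\Sigma$, bound the $xx^\top$ and $xw^\top$ parts in Frobenius norm, and apply~\eqref{eq:var} to $\hat b$. Also $\|\widehat\Sigma_+-\Sigma\|\leq2\|\widehat\Sigma-\Sigma\|$, so $\Ex(\theta_0)\leq4\Delta$. Define $\Sigma':=F\Sigma F$, $u:=F^{-1}(\theta^*-\theta_0)$, and $\lambda':=2\tau\lambda$. In both cases,
\begin{align}\label{eq:pilot}
\E\tau^2\lesssim1,\qquad\Ex(\theta_0)\leq4\tau\bar\lambda,\qquad\|\Sigma'\|\leq\lambda',\qquad\|u\|^2\leq12\tau.
\end{align}

The second batch gives $\hat c:=F(\hat b-\widehat\Sigma\theta_0)$. Given the first batch, it has mean $\Sigma'u$ and covariance at most $C\lambda^2I/d$. Divide the third batch into $k:=\lceil H\rceil$ equal groups, discarding any remainder. Form the matrices $U_j$ of Proposition~\ref{prop:ustat} from the vectors $F\tilde x_i$, whose noise covariance is $\sigma^2F^2\preceq\sigma^2I$. Let
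\begin{align*}
\mathcal{V}:=\operatorname{span}\{\theta_0,FU_0\hat c,\dots,FU_{k-1}\hat c\},\qquad B:=\min\{L,e^{H/16}\}.
\end{align*}
Then $B\geq\max\{1,e^{H/16}/2\}$. The estimator $\hat\theta$ minimizes $\theta^\top\widehat\Sigma\theta-2\hat b^\top\theta$, computed on the fourth batch, over $\Theta:=\{\theta\in\mathcal{V}:\|\theta\|\leq B\}$. This is a trust-region problem, and $k2^k\lesssim d$, so the whole procedure runs in polynomial time.

Apply~\eqref{eq:var} to an orthonormal basis of $\mathcal{V}$. The expected uniform error of the last objective over $\Theta$ is at most $CB^2k\lambda/\sqrt d\lesssim Hd^{-1/4}\bar\lambda\lesssim\Psi(\lambda)$. It remains to prove that $\E\min_\Theta\Ex\lesssim\Psi(\lambda)$.

Condition on the first batch. For a small universal $c_1\leq1/2$, let $m:=\lfloor c_1H/\chi(\lambda')\rfloor$ and $a:=\min\{\lambda',1/(m+1)\}$. Since $\tr\Sigma'\leq1$, at most $m$ eigenvalues $t_i$ of $\Sigma'$ exceed $a$. The polynomial
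\begin{align*}
P(t):=P_m(t/a)\prod_{t_i>a}(1-t/t_i)
\end{align*}
has degree at most $2m\leq k$. On the spectrum of $\Sigma'$, it satisfies $|P|\leq1$ and
\begin{align*}
tP(t)^2\leq\frac{a}{(m+1)^2}\lesssim\min\Big\{1,\ \frac{\lambda'\chi(\lambda')^2}{H^2},\ \frac{\chi(\lambda')^3}{H^3}\Big\}\lesssim\Psi(\lambda')\lesssim\tau\Psi(\lambda).
\end{align*}
The third inequality uses $\chi(\lambda')\leq2$ if $\lambda'H\leq1$, and $\chi(\lambda')^3\lesssim\lambda'H$ otherwise. Since $\lambda'/a\leq1+2\lambda'H$, Proposition~\ref{prop:cheb} gives
\begin{align*}
P^\sharp(C\lambda')\leq\big(C'e^{\chi(\lambda')}\big)^{2m}\leq e^{H/32}
\end{align*}
for small $c_1$. Take $\vartheta$ from Proposition~\ref{prop:ustat}, with $\mu$ a constant multiple of $\lambda'$, and put $\theta^\circ:=\theta_0+F\vartheta\in\mathcal{V}$. Its mean is $\theta^*-FP(\Sigma')u$, and its covariance is at most $C\tau e^{H/16}I/d$.

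The bias contributes $u^\top\Sigma'P(\Sigma')^2u\lesssim\tau^2\Psi(\lambda)$ to $\E\,\Ex(\theta^\circ)$. If $m=0$, then $\vartheta=0$ and there is no variance. If $m\geq1$, then $H\geq2$ and so $d\bar\lambda\geq e^H/2$. The variance then contributes at most $C\tau e^{H/16}/d\lesssim\tau\bar\lambda/H^3$.

Finally, $\E\|\theta^\circ\|^2\lesssim\tau e^{H/16}$, so $\|\theta^\circ\|>B$ has probability at most $C\tau e^{-H/16}$. On that event, use $\theta_0\in\Theta$ instead. By~\eqref{eq:pilot}, this costs at most $C\tau^2\bar\lambda e^{-H/16}$. The conditional mean of $\min_\Theta\Ex$ is thus at most $C\tau^2\Psi(\lambda)$, and $\E\tau^2\lesssim1$ concludes the upper bound.

\emph{Lower bound.} We may assume that $n\geq\sqrt d$. Indeed, $M_1$ is nonincreasing in $n$, also over Gaussian data, and $\Psi(\lambda)\asymp1$ at $n=\lceil\sqrt d\rceil$. Apply Proposition~\ref{prop:lower} with $\eta=1/10$ and
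\begin{align*}
k:=\Big\lceil\frac{H}{\chi(\lambda)}\Big\rceil,\qquad a:=c_2\min\Big\{\frac1k,\ \lambda e^{-H/(2k)}\Big\},\qquad\kappa:=\min\Big\{\frac1{4d},\ \frac h{10}\Big\},
\end{align*}
where $c_2$ is a small universal constant. For large $d_0$, we have $K^3\leq d$. Then $\omega\leq2\max\{\omega_1,\omega_2\}$, where
\begin{align*}
\omega_1:=C(Cc_2)^ke^{-H/2},\qquad\omega_2:=Cc_2\sqrt{K/d}+1/d.
\end{align*}
We check that the minimum in~\eqref{eq:lower} is at most $1/5$, using $a/\kappa=\max\{4da,10(2k+1)^2\}$. Since $Ka\leq1$, we have $\omega_2^2a/\kappa\lesssim c_2^2+1/d$. By the definition of $H$, either $L^2\leq e^H$ or $da\leq d\bar\lambda\leq e^H$. In the first case, $(2k+1)\omega_1L\lesssim k(Cc_2)^k$. In the second, $\omega_1^2a/\kappa\lesssim k^2(Cc_2)^{2k}$. These quantities are as small as required when $c_2$ is small and $d_0$ is large. Therefore
\begin{align*}
M_1\gtrsim h\gtrsim k^{-2}\min\{1/k,\ \lambda e^{-\chi(\lambda)/2}\}.
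\end{align*}
If $\lambda H\leq1$, then $\chi(\lambda)\leq2$ and $k\leq2H$, so $M_1\gtrsim\lambda/H^2$. If $\lambda H>1$, then $\lambda H\geq e^{\chi(\lambda)}/4$, and so $k\lambda e^{-\chi(\lambda)/2}\geq e^{\chi(\lambda)/2}/(4\chi(\lambda))\geq1/4$. Hence $M_1\gtrsim k^{-3}\gtrsim\min\{1,(\chi(\lambda)/H)^3\}$.
\end{IEEEproof}

When there are polynomially fewer records than features, the same tools give the exact limit.

\begin{theorem}\label{thm:stairs}
Fix $\sigma\geq1$, an integer $k\geq0$, and $0<a\leq1/(4k+4)$. Let $\Lambda:=\min\{L^2,d\}$, and let $n$ and $L$ vary as $d\to\infty$. Suppose that $\Lambda(n/d)^{k+1}\to0$ and, if $k\geq1$, that $\Lambda(n/d)^k\to\infty$. Then
\begin{align*}
M_a\longrightarrow\frac{a}{(2k+1)^2}.
\end{align*}
The limit is the same if $\mathcal{P}_a$ is restricted to centered Gaussian distributions.
\end{theorem}

\begin{IEEEproof}
The assumptions imply that $n/d\to0$, and that $n\to\infty$ if $k\geq1$. For $k=0$, the upper bound is attained by $\hat\theta=0$. For $k\geq1$, compute $\hat c:=\hat b$ on half of the records. Apply Proposition~\ref{prop:ustat} to the other half, with $u=\theta^*$, $P(t)=P_k(t/a)$, and $\mu=C\lambda$. The bias contributes at most $a/(2k+1)^2$. The covariance is $O((d/n)^k/d)=o(\Lambda/d)$ in norm. Hence the variance contributes $o(1)$, and $\E\|\vartheta\|^2=o(\Lambda)$. Returning $0$ when $\|\vartheta\|>L$, and $\vartheta$ otherwise, adds only $o(1)$.

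For the lower bound, fix $\eta$ and apply Proposition~\ref{prop:lower} with $(1-\eta)a$ in place of $a$ and with $\kappa=1/(4d)$. The resulting distribution lies in $\mathcal{P}_a$ for large $d$. Since $\zeta=O(\sqrt{n/d})$,
\begin{align*}
\omega=O\big((n/d)^{(k+1)/2}\big)+o(d^{-1/2})=o(\Lambda^{-1/2}).
\end{align*}
So the minimum in~\eqref{eq:lower} tends to zero. Let $d\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\begin{remark}[Optimal Regularization]
By Proposition~\ref{prop:cheb}, $a/(2k+1)^2$ is the worst-case excess risk of the best vector in $\operatorname{span}\{b,\dots,\Sigma^{k-1}b\}$. This span is what $k$ exact gradient steps on the clean risk can reach from zero. In the regime of Theorem~\ref{thm:stairs}, the optimal regularization is therefore early stopping of a debiased gradient method after $k=\lfloor\log\Lambda/\log(d/n)\rfloor$ steps. No choice of penalty or ambiguity set has a smaller limiting worst-case risk.
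\end{remark}

\begin{remark}[Price of Robustness]
Fix a small $\alpha$ and let $\Lambda$ be large in terms of $\alpha$. By Theorem~\ref{thm:rate}, the smallest $n$ with $M_1\leq\alpha$ is $\sigma^4d\,\Lambda^{-\Theta(\alpha^{1/3})}$. Raising $L$ lowers the sample complexity polynomially until $L=\sqrt d$. A method that keeps the Lipschitz constant bounded, as a penalty $\rho\|\theta\|$ of constant weight does for bounded labels, needs $n\gtrsim\sigma^4d$.
\end{remark}

\begin{remark}[Bounded Data]
For $n\leq\sigma^4d$, the lower bound of Theorem~\ref{thm:rate} also holds over data with $\|x\|\leq1$ and $|y|\leq1$. The distributions in the proof of Theorem~\ref{thm:absolute} satisfy $\kappa\|\theta^*\|^2\leq\min R\leq\kappa$, so they lie in $\mathcal{P}_1$. With $\rho=\sqrt a/(16KL)$, that proof gives $\E\sqrt{R(\hat\theta)}\geq3\sqrt a/(16K)$, and hence $\E\,\Ex(\hat\theta)\gtrsim k^{-3}$. Its hypothesis holds when $k\lambda^2\geq Ce^{H/k}$. Since $\lambda\geq1$, this is true for $k=\lceil C'H/\chi(\lambda)\rceil$ with a large constant $C'$.
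\end{remark}

\section{Conclusions}
We determined the minimax clean risk of linear regression from records released by the Gaussian mechanism, jointly in the sample size, the dimension, the noise level, and the Lipschitz constant of the model. Accurate models can be learned from polynomially fewer records than features, and Wasserstein robustness is what brings the sample size back to the order of the dimension. For general convex Lipschitz losses, we proved bounds of the same form, but the exponents in Theorems~\ref{thm:convex} and~\ref{thm:absolute} do not match as functions of the accuracy. Our lower bounds concern linear models and the mechanism~\eqref{eq:mechanism}. They do not cover nonlinear predictors or mechanisms that use shared randomness.

\end{document}
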